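# Partial Optimality for Weighted Correlation Clustering by Shifting Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Lange, Karrenbauer & Andres (2018) showed that, in weighted correlation clustering, an edge that dominates a cut has a prescribed value in some optimal solution, and that reductions of this kind solve the problem in linear time on graphs of treewidth at most two. We give a short, self-contained proof of both statements. We name clusters by integers and add a constant to all labels on one side of the cut. One identity for the cost of this shift yields the condition for attractive edges, the condition for repulsive edges, and the sign switch on which their algorithm relies. Shifts are feasible by construction, so no argument about cycles or paths is needed.

## 1. Introduction

Weighted correlation clustering (Bansal et al., 2004) asks for a cheapest partition of a graph, where each edge has one weight for lying inside a cluster and another for lying between clusters. The problem is NP-hard. It is therefore useful to recognize edges whose status can be decided in advance.

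The main theoretical result of Lange et al. (2018) provides such edges and has two parts. Their Lemma 4 fixes the value of a *dominant* edge in an arbitrary graph. Their Corollary 1 states that their reduction algorithm can be implemented to solve instances of treewidth at most two in linear time. The original proof characterizes multicuts by cycle inequalities, discards all but the conflicted cycles by an exchange argument, and passes to a set covering problem. Conflicted cycles also justify a step of the algorithm that switches the signs of two edges.

We simplify the proof as follows. Firstly, we replace these reformulations by one identity, equation (3), which is immediate from the definitions. Both dominance conditions follow from it by one inequality each (Theorem 1).

Secondly, we obtain the reductions for cuts of at most two edges, including the sign switch, by taking the best shift in the same identity (Lemma 1).

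Thirdly, we deduce the linear time bound for treewidth at most two (Theorem 2), counting arithmetic on costs as unit time. Here we include the work of finding parallel edges, which the original proof leaves implicit.

The results are those of Lange et al. (2018), and our contribution is the proof. We do not discuss their heuristics for lower bounds and re-weighting.

## 2. Related Work

Partial optimality conditions for correlation clustering were given by Alush & Goldberger (2012). For cuts around a single node, dominance corresponds to the heavy edge and heavy non-edge rules of Böcker et al. (2011).

The simplest earlier proof of both dominance conditions that we know is due to Lange et al. (2019). It avoids set covering by using two maps on multicuts. One adds a cut, and the other joins clusters by a closure along paths. Both are shown to preserve feasibility by the cycle characterization of multicuts, and they are composed to treat attractive edges. Kaibel & Mutzel (2026, Theorem 12) carry the attractive condition over to maximum $k$-cut by modifying a $k$-partition directly. Our estimate for attractive edges is the same as in these works. The difference is that joining and cutting are here two values of one parameter. Nothing has to be composed or checked for feasibility. Moreover, optimizing the parameter gives the sign switch, which those edge criteria do not cover.

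Our tools are classical. Describing clusterings by labels is the Potts formulation, cf. Kappes et al. (2011). Modulo two, our shift is the switching of cuts (Barahona & Mahjoub, 1986), which Lange et al. (2019) use for max-cut. Lemma 1 is a minimization counterpart of the series reduction for the Potts partition function (Sokal, 2005, Section 4.5), and eliminating nodes of degree two is standard in constraint optimization (Scott & Sorkin, 2007). Merging parallel edges only when a node is inspected is an idea of Valdes et al. (1982).

Tractability for treewidth two also follows from the polyhedral description by Chopra (1994), or from dynamic programming on tree decompositions, cf. Voice et al. (2012). We use neither.

## 3. Problem Formulations

### 3.1. Minimum Cost Multicut

Let $G=(V,E)$ be a finite graph without loops. A *clustering* is a partition of $V$ into sets that induce connected subgraphs. Its *multicut vector* $x\in\{0,1\}^E$ has $x_e=1$ if the ends of $e$ lie in different clusters ($e$ is *cut*), and $x_e=0$ otherwise ($e$ is *joined*).

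**Definition 1.** Given costs $c\in\mathbb{R}^E$, the instance $(G,c)$ of the *minimum cost multicut problem* is

$$\min\Big\{\sum_{e\in E}c_e x_e \;\Big|\; x \text{ is a multicut vector of } G\Big\}. \tag{1}$$

Weighted correlation clustering charges $w^0_e$ for joining $e$ and $w^1_e$ for cutting it. Up to an additive constant, this is (1) with $c=w^1-w^0$.

### 3.2. Integer Labelings

A *labeling* is any map $\varphi\colon V\to\mathbb{Z}$. For each edge $uv$, put $x^\varphi_{uv}=1$ if $\varphi(u)\ne\varphi(v)$, and $x^\varphi_{uv}=0$ otherwise. The vectors $x^\varphi$ are exactly the multicut vectors: given a clustering, number its clusters, and given a labeling, take the connected components of its label classes. Thus (1) is the unconstrained minimization of

$$c(\varphi)=\sum_{e\in E}c_e\,x^\varphi_e . \tag{2}$$

This function takes finitely many values, so all minima below are attained. It does not change if we drop an edge of cost zero, or if we *merge* two parallel edges into one whose cost is their sum.

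## 4. Partial Optimality

### 4.1. Shifts

Fix $S\subseteq V$, and let $\delta(S)$ be the set of edges with exactly one end in $S$. For a labeling $\varphi$ and $t\in\mathbb{Z}$, the *shift* $\varphi_t$ is obtained by adding $t$ to the label of every node in $S$.

Shifting does not affect edges outside $\delta(S)$. An edge $e=uv$ with $u\notin S$ and $v\in S$ is joined for exactly one value of $t$, namely $t_e=\varphi(u)-\varphi(v)$. Hence, with $K$ independent of $t$,

$$c(\varphi_t)=K-g(t),\qquad\text{where}\quad g(t)=\sum_{e\in\delta(S):\ t_e=t}c_e . \tag{3}$$

The *cheapest shifts* of $\varphi$ are those that maximize $g$. For large $t$, all of $\delta(S)$ is cut and $g(t)=0$.

### 4.2. Dominant Edges

**Definition 2** (Lange et al., 2018). An edge $f\in\delta(S)$ is *dominant attractive* for $S$ if

$$c_f\ \ge \sum_{e\in\delta(S)\setminus\{f\}}|c_e| , \tag{4}$$

and *dominant repulsive* for $S$ if

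$$-c_f\ \ge \sum_{e\in\delta(S):\ c_e>0}c_e . \tag{5}$$

The original definition also requires $c_f\neq0$, which we do not need.

**Theorem 1.** *Let $(G,c)$ be any instance, $S\subseteq V$ and $f\in\delta(S)$.*

*(i) If $f$ is dominant attractive for $S$, every labeling has a cheapest shift that joins $f$. In particular, some optimal solution of (1) has $x_f=0$.*

*(ii) If $f$ is dominant repulsive for $S$, every labeling has a cheapest shift that cuts $f$. In particular, some optimal solution of (1) has $x_f=1$.*

*Proof.* (i) For $t\ne t_f$, the sums $g(t_f)$ and $g(t)$ run over disjoint sets of edges, and the first set contains $f$. Therefore

$$g(t_f)-g(t)\ \ge\ c_f-\sum_{e\in\delta(S)\setminus\{f\}}|c_e|\ \ge\ 0 .$$

(ii) For large $t$,

$$g(t_f)\ \le\ c_f+\sum_{e\in\delta(S):\ c_e>0}c_e\ \le\ 0\ =\ g(t),$$

so $g$ has a maximizer other than $t_f$.

Finally, a cheapest shift of an optimal labeling $\varphi=\varphi_0$ is again optimal. $\square$

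As Lange et al. (2018) note, dominance can be tested in polynomial time. For $f=uv$, the best set $S$ is given by a minimum $uv$-cut in $G-f$, with capacities $|c_e|$ for (4) and $\max\{c_e,0\}$ for (5).

### 4.3. Two-Edge Cuts & Single-Node Cuts

**Two-edge cuts.** If a cut consists of a dominant repulsive edge and an edge of positive cost, Lange et al. (2018) negate both costs, complement both variables and contract the dominant edge. This step needs an argument, because complementing does not preserve multicut vectors: on a triangle, it turns $(1,1,1)$ into $(0,0,1)$. The step is row C of the following table.

*Table 1.* Reductions for $\delta(S)=\{f,e\}$ with $|c_f|\ge|c_e|$.

| Row | Case | Offset $\Delta$ | New cost $\gamma$ of $e$ | $(x_f,x_e)$ |
|---|---|---|---|---|
| A | $c_f\ge0$ | $0$ | $c_e$ | $(0,\,y)$ |
| B | $c_f<0,\ c_e\le0$ | $c_f+c_e$ | $0$ | $(1,\,1)$ |
| C | $c_f<0<c_e$ | $c_f+c_e$ | $-c_e$ | $(1,\,1-y)$ |

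**Lemma 1.** *Let $\delta(S)$ consist of two non-parallel edges $f,e$ with $|c_f|\ge|c_e|$. Form $(G',c')$ by contracting $f$ and giving $e$ the cost $\gamma$. Let $x'$ be optimal for $(G',c')$. Define $x_f,x_e$ by Table 1 with $y=x'_e$, and let $x$ agree with $x'$ elsewhere. Then $x$ is optimal for $(G,c)$, and its cost is $\Delta$ plus the cost of $x'$. If $\delta(S)=\{f\}$, the same holds with $c_e=0$ and the edge $e$ omitted.*

*Proof.* The labelings of $G'$ are the labelings of $G$ that join $f$. Let $\varphi$ be one of them, so $t_f=0$, and put $y=x^\varphi_e$. Then some cheapest shift of $\varphi$ takes the values in the last column of the table:

- In row A, $f$ is dominant attractive, so $\varphi$ itself is a cheapest shift.
- In row B, no edge of $\delta(S)$ has positive cost, and a large $t$ cuts them all.
- In row C, $f$ is dominant repulsive, so only $t\ne0$ need be considered. Among these shifts it is best to join $e$, which is possible exactly when $t_e\ne0$, that is, when $y=1$.

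In each row, $c_fx_f+c_ex_e=\Delta+\gamma y$. The other edges are unaffected, so

$$\min_{t\in\mathbb{Z}} c(\varphi_t)=\Delta+c'(\varphi). \tag{6}$$

Every labeling of $G$ is a shift of one that joins $f$. Minimizing (6) over $\varphi$ thus proves the claim. $\square$

**Single-node cuts.** Suppose a node $v$ has at most two incident edges, and they are not parallel. To *eliminate* $v$ is to apply Lemma 1 with $S=\{v\}$, or to discard $v$ if it is isolated. For $f=uv$ and $e=wv$, this removes $v$ and replaces its two edges by one edge $uw$ of cost $\gamma$. In row B we drop that edge, as its cost is zero and $y$ is not used.

These are precisely the steps that Algorithm 1 of Lange et al. (2018) takes at nodes of degree at most two, with the same offsets and assignments. Row A is their contraction, row B their deletion and row C their sign switch. The table also covers zero costs, which merging can create.

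Their algorithm leaves the order of the nodes open. The implementation below selects only nodes with at most two neighbors, so, as in their proof, their rule for higher degrees is never invoked. We store the edges at each node in a doubly linked list, and each edge points to its two list entries.

---

**Algorithm 1** Single-Node Cut Reduction with Deferred Merging

**input** $G=(V,E)$ and $c\in\mathbb{R}^E$

1. Put all nodes on a stack $Q$, which may later contain repetitions.
2. While $Q$ is not empty, pop a node $v$. Unless $v$ has already been eliminated:
   - (a) While two of the first (at most) three edges in the list of $v$ are parallel, merge them.
   - (b) If $v$ now has at most two edges, push its neighbors onto $Q$ and eliminate $v$.
3. Starting from the empty vector, build $x$ by undoing all operations in reverse order. For an elimination, use Table 1. For a merge, give both edges the value of the merged edge.

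**return** $x$

---

We need two standard facts about treewidth (Bodlaender, 1998). Firstly, deleting nodes or edges and contracting edges do not increase it. Secondly, a nonempty graph of treewidth at most two has a node with at most two neighbors. Removing such nodes one by one shows that $|E|\le2|V|$ if the graph is simple.

**Theorem 2.** *For every simple graph $G$ of treewidth at most two and every $c\in\mathbb{R}^E$, Algorithm 1 returns an optimal solution of (1) in time $\mathcal{O}(|V|)$, where additions, subtractions and comparisons of costs take unit time.*

*Proof.* Each elimination pushes at most two nodes, so there are at most $3|V|$ pops. Each merge lowers the number of edges and no elimination raises it, so there are at most $|E|\le2|V|$ merges. Every pop, test, merge and elimination takes constant time, as does undoing a merge or an elimination. This gives the time bound.

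Suppose a node $v$ survives step 2. When it was last popped, it had three distinct neighbors. Two adjacent nodes stay adjacent until one of them is eliminated, and eliminating a neighbor would have pushed $v$ again. So every surviving node has at least three neighbors. The surviving graph has treewidth at most two and must therefore be empty.

Step 3 thus starts from an optimal solution. By Section 3.2 and Lemma 1, undoing a merge or an elimination preserves optimality. $\square$

## 5. Conclusion

We have reproved the dominance conditions of Lange et al. (2018) for arbitrary graphs, and the exactness and linear running time of their reduction algorithm for treewidth at most two. Joining an edge, cutting it and switching the signs in a two-edge cut all amount to choosing a cheapest shift of integer labels. Apart from identity (3), the argument uses only two elementary facts about treewidth.
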